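\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\IPL}{\mathrm{IPL}}
\newcommand{\EPL}{\mathrm{EPL}}
\newcommand{\LPL}{\mathrm{LPL}}
\newcommand{\depth}{\mathrm{depth}}

\title{Asymptotically Optimal Topology-Based Sparsification\\ of Phylogenetic Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a tree with $n\ge2$ leaves whose root has one child and whose other interior nodes have at least two, and let $C$ be its phylogenetic covariance matrix. Svihla and Lladser showed that most entries of $C$ vanish in the Haar-like basis of $T$ when $T$ is a large, uniformly random $k$-regular tree. For generic edge lengths, however, order $n^{3/2}$ entries survive on average, and order $n^2$ survive for a caterpillar. We prove that the least number of nonzero entries that a real orthonormal basis, chosen independently of the edge lengths, can guarantee is
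\[
2\sum_{i\text{ leaf}}\log_2\big(\sqrt n+\depth(i)\big)+O(n\log\log n),
\]
uniformly over all such trees. This quantity always lies between $(1-o(1))\,n\log_2n$ and $(2+o(1))\,n\log_2n$. For fixed $k$, uniformly random $k$-regular trees attain the first value with high probability, and $k$-regular caterpillars attain the second. The upper bound comes from an explicit Haar-like basis on a rebalanced hierarchy of the leaves. The lower bound comes from a Kraft-type inequality for the sign patterns of orthogonal matrices.
\end{abstract}

\noindent{\small\textbf{Keywords:} Haar-like wavelets, heavy paths, Kraft inequality, phylogenetic covariance matrix, sparse orthogonal matrices, sparsification, ultrametric matrix}

\section{Introduction}

When data are attached to the leaves of a rooted tree, a standard model takes the covariance of two leaves to be the length of the path they share from the root. The resulting matrix is the \textit{phylogenetic covariance matrix} of the tree,
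\begin{equation}\label{eq:C}
C=\sum_{v}\ell(v)\,\delta_v\,\delta_v'.
\end{equation}
Here $v$ runs over the non-root nodes, $\ell(v)\ge0$ is the length of the edge above $v$, and $\delta_v$ is the indicator vector of the leaves below $v$. Every strictly ultrametric matrix has this form~\cite{NabVar94,GorLla23}. With $n$ leaves, $C$ typically has $n^2$ nonzero entries, although fewer than $2n$ lengths determine it. One would like an orthogonal change of basis that makes $C$ sparse, since this preserves the spectrum. It is also desirable that the basis depend only on the topology, so that it can be reused when the lengths change.

Gorman and Lladser~\cite{GorLla23} showed that the Haar-like wavelets of~\cite{GavNadCoi10} provide such a basis for most large binary trees. Svihla and Lladser~\cite{SviLla24} extended this to $k$-regular trees. They proved that the fraction $\zeta$ of vanishing entries satisfies
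\begin{equation}\label{eq:SL}
1-\zeta\le(k-1)^2\left(\frac1{|I|}+\frac{2\,\IPL(T)}{|I|^2}\right),
\end{equation}
where $I$ is the set of interior nodes and $\IPL(T)$ is the sum of their depths. They deduced that $\zeta\to1$ in probability for uniformly random $k$-regular trees. For such trees, (\ref{eq:SL}) allows order $n^{3/2}$ nonzero entries, and for caterpillars it is vacuous. The discussion in~\cite{SviLla24} raises the case of trees with varying degrees, and suggests that the worst of them may sparsify poorly.

For fixed $k$ and generic lengths, these orders cannot be lowered without changing the basis (Proposition~\ref{prop:old}). We therefore ask for the best basis. Let $N^*(T)$ be the least number such that some real orthonormal basis leaves at most $N^*(T)$ nonzero entries of $C$, whatever the lengths. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that
\begin{equation}\label{eq:main}
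N^*(T)=2\sum_{i\in L}\log_2\big(\sqrt n+\depth(i)\big)+O(n\log\log n)
\end{equation}
for every tree whose root has one child and whose other interior nodes have at least two. Here $L$ is the leaf set, and the implied constant is absolute. In particular, $1-\zeta=O(\log n/n)$ is achievable for every tree, with no assumption on degrees, balance or randomness. Conversely, for generic lengths, no tree admits a better order in a basis that is independent of the lengths. For uniformly random $k$-regular trees, the count falls from order $n^{3/2}$ to $(1+o(1))\,n\log_2n$ (Corollary~\ref{cor:random}).

Sparse representations with $O(n\log n)$ entries are familiar in numerical analysis. Examples are the approximate wavelet compression of integral operators~\cite{BeyCoiRok91} and the orthogonal sparsification of hierarchical low-rank matrices~\cite[Proposition 3.1]{SusOse17}. Haar-like wavelets on a balanced decomposition of an arbitrary tree were used by Sharpnack, Krishnamurthy and Singh~\cite{ShaKriSin13} to sparsify vectors with small cuts. Their idea already leads to the order $n\log n$ in our problem, as we record in Proposition~\ref{prop:explicit}. The closest lower bound we know is due to Cheon and Shader~\cite{CheSha00}: the sparsest $n\times n$ orthogonal matrix with a column free of zeros has $n\log_2n+O(n)$ nonzero entries. That result concerns the basis rather than the transformed matrix, and a basis that is good for us need not have such a column. Our contribution is the pair of matching bounds in (\ref{eq:main}), which identifies the leading term for each tree.

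\subsection{Notation and Terminology}

We follow~\cite{SviLla24} where possible. The tree $T=(V,E)$ has root $\circ$, leaf set $L$, and interior nodes $I\ni\circ$. The root has a single child $\rho$, and $V^*:=V\setminus\{\circ\}$. For $v\in V^*$, $L(v)$ is the set of leaves that descend from $v$, and every node descends from itself. The tree is \textit{$k$-regular} if each node of $I\setminus\{\circ\}$ has exactly $k$ children.

\textbf{Throughout, $n:=|L|\ge2$ and every node of $I\setminus\{\circ\}$ has at least two children.} For upper bounds this costs nothing: a node with one child can be suppressed, and an edge of length zero can be added above the root, without changing $C$.

We write $\lg$ for $\log_2$ and put $\lambda:=\lg(2n)$, so that $2\le\lambda\le n$. The depth of a node is its number of edges from $\circ$. Thus the depth of a leaf $i$ is the number of $v\in V^*$ with $i\in L(v)$, and it is at most $n$. Let $D(i):=\sqrt n+\depth(i)$. The \textit{external} and \textit{logarithmic path lengths} of $T$ are
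\[
\EPL(T):=\sum_{i\in L}\depth(i),\qquad \LPL(T):=\sum_{i\in L}\lg D(i).
\]
Note that $\frac12\lg n\le\lg D(i)\le\lambda$.

Order the children of each node so that the last one has the largest number of leaves, breaking ties arbitrarily. Number the leaves $1,\ldots,n$ from left to right. Each $L(v)$ is then a range of consecutive leaves $\{a(v),\ldots,b(v)\}$. We say that $v$ \textit{cuts} a set $A\subseteq L$ if $A$ has elements both inside and outside $L(v)$.

Functions on $L$ are column vectors, a prime denotes transposition, and $\mathbf 1_A$ is the indicator of $A$. A \textit{basis} always means a real orthonormal basis of $\RR^L$. We identify it with the orthogonal matrix that has its elements as columns.

\section{Haar-like Wavelets on a Rebalanced Hierarchy}

In this section we construct our basis and prove the combinatorial estimate on which its sparsity rests (Theorem~\ref{thm:cross}).

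If $A\subseteq L$ is split into nonempty parts $A_0$ and $A_1$, the \textit{Haar-like wavelet} of the split is~\cite{GavNadCoi10}
\begin{equation}\label{eq:haar}
\psi:=\sqrt{\frac{|A_1|}{|A_0|\,|A|}}\;\mathbf 1_{A_0}-\sqrt{\frac{|A_0|}{|A_1|\,|A|}}\;\mathbf 1_{A_1}.
\end{equation}
It has unit norm and sums to zero. Consequently,
\begin{equation}\label{eq:cut}
\langle\psi,\delta_v\rangle=0\quad\text{unless $v$ cuts $A$.}
\end{equation}
Suppose that $A$ is split recursively down to singletons. Each of the $|A|-1$ resulting wavelets is constant on the support of any wavelet below it. Together with $\mathbf 1_A/\sqrt{|A|}$, they therefore form an orthonormal basis of the functions supported on $A$.

In~\cite{GorLla23,SviLla24} the splits follow $T$. We instead place the leaves on a line, leave a wide gap after each large subtree, and bisect the line repeatedly. Bisecting a line of weighted points goes back to alphabetic coding~\cite{GilMoo59}. Our gaps come from the heavy path decomposition of Sleator and Tarjan~\cite{SleTar83}.

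Call $t\in V^*$ a \textit{head} if $t=\rho$ or $t$ is not the last child of its parent.

\begin{lemma}\label{lem:heads}
\begin{enumerate}
\item[(a)] For each leaf $i$ there is exactly one head $t_i$ with $b(t_i)=i$. Every $v\in V^*$ with $b(v)=i$ descends from $t_i$.
\item[(b)] For each integer $p\ge0$, a leaf descends from at most $p$ heads that have fewer than $2^p$ leaves.
\item[(c)] Summing over all heads, $\sum_t|L(t)|\le n\lambda$ and $\sum_t\lfloor\lg|L(t)|\rfloor\le2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes of $V^*$ with $b(v)=i$ form the path that climbs from $i$ and stops at the first head. This gives (a).

If a head $t$ is a proper descendant of a head $t'$, then the parent of $t$ descends from $t'$ and has at least $2|L(t)|$ leaves. Hence $|L(t')|\ge2|L(t)|$, and the $j$-th head met on the way up from a leaf has at least $2^{j-1}$ leaves. This gives (b). It also shows that each leaf descends from at most $\lambda$ heads, which gives the first sum in (c). Finally, the heads with $\lfloor\lg|L(t)|\rfloor=r$ have disjoint leaf sets. There are thus at most $n2^{-r}$ of them, and $\sum_r r2^{-r}=2$.
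\end{proof}

Give the leaves the integer positions
\begin{equation}\label{eq:pos}
x_1:=0,\qquad x_{i+1}:=x_i+\big\lceil|L(t_i)|/\lambda\big\rceil\quad(1\le i<n).
\end{equation}
Lemma~\ref{lem:heads} gives $x_n<2n$. Put $h:=\lceil\lambda\rceil$ and $M:=2^h$, so that $2n\le M<4n$ and $h\le3\lambda/2$.

An \textit{interval} will mean a dyadic set $J=\{m2^p,\ldots,(m+1)2^p-1\}\subseteq\{0,\ldots,M-1\}$ for which
\[
L_J:=\{i\in L:x_i\in J\}
\]
is nonempty. Its \textit{size} is $|J|=2^p$. Two intervals are nested or disjoint, and at most $M2^{-p}$ intervals have size $2^p$. We say that $v$ cuts $J$ if it cuts $L_J$. In that case $|J|\ge2$, and $L_J$ contains $a(v)$ or $b(v)$. Hence
\begin{equation}\label{eq:2h}
\text{each node cuts at most $2h$ intervals.}
\end{equation}

Let $d(J)$ be the number of $v\in V^*$ with $L_J\subseteq L(v)$. Call $J$ \textit{short} if
\[
|J|\le\sqrt n+\lambda\,d(J).
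\]
Intervals of size one are short, and every interval inside a short one is short. The maximal short intervals are called \textit{blocks}. The sets $L_B$, as $B$ runs over the blocks, partition $L$.

\begin{definition}[Rebalanced Haar-like basis]\label{def:basis}
The basis $\Psi$ of $T$ consists of the following vectors.
\begin{enumerate}
\item[(a)] For each block $B$, the \textit{scaling function} $\phi_B:=\mathbf 1_{L_B}/\sqrt{|L_B|}$.
\item[(b)] For each short interval $J$ with leaves in both of its halves, the wavelet $\psi_J$ given by (\ref{eq:haar}) for the split of $L_J$ into those halves.
\end{enumerate}
\end{definition}

The splits in (b) take each $L_B$ down to singletons, so $\Psi$ is indeed an orthonormal basis. It depends only on the topology of $T$.

The price of not following $T$ is that wavelets with disjoint supports may interact through $C$. Call $(J,K)$ a \textit{crossing pair} if $J$ and $K$ are disjoint intervals, $J$ lies to the left of $K$, and some node cuts both. The gaps in (\ref{eq:pos}) make such pairs rare.

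\begin{theorem}\label{thm:cross}
The number $X$ of crossing pairs is at most $65\,n\lg\lambda$.
\end{theorem}

\begin{proof}
For each crossing pair $(J,K)$, fix a node $v$ that cuts both intervals, and let $t:=t_{b(v)}$. The range $L(v)$ meets both $L_J$ and $L_K$ and contains neither. Therefore
\begin{equation}\label{eq:shape}
a(v)-1\in L_J,\qquad \max L_J,\ \min L_K\in L(v),\qquad b(v),\ b(v)+1\in L_K.
\end{equation}
The last condition and (\ref{eq:pos}) give $|K|>|L(t)|/\lambda$. We distinguish two cases.
\begin{enumerate}
\item[(a)] Assume $|K|>\lambda^2|L(t)|$. Since $L(v)\subseteq L(t)$, we have
\[
0<\min L_K-\max L_J<|K|/\lambda^2.
\]
Given $K$, there are fewer than $|K|/\lambda^2$ choices for the leaf $\max L_J$, and then at most $h$ choices for $J$. The sizes of all intervals with $|K|\ge2$ add up to at most $hM$. So this case contributes at most $h^2M/\lambda^2\le9n$ pairs.

\item[(b)] Assume $|L(t)|/\lambda<|K|\le\lambda^2|L(t)|$. The interval $K$ contains $x_{b(t)}$, so it is determined by $t$ and its size. Given $t$, there are thus at most $3\lg\lambda+1$ choices for $K$. It remains to count the pairs $(J,t)$ that occur.

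Fix $J$. The heads that occur with $J$ are all ancestors of $\max L_J$. Let $t'$ be the one nearest the root, and let $v'$ be a node that gives rise to $(J,t')$. We claim that every other head $t$ occurring with $J$ has $a(t)\in L_J$. Indeed, $t$ is a proper descendant of $t'$, so $b(t)<b(t')=b(v')$ by Lemma~\ref{lem:heads}(a). The sets $L(t)$ and $L(v')$ both contain $\max L_J$, so they are nested, and hence $L(t)\subseteq L(v')$. Thus $a(v')\le a(t)\le\max L_J$. Since $a(v')-1\in L_J$ by (\ref{eq:shape}), the claim follows.

Every pair $(J,t)$ therefore falls in one of three classes.
\begin{itemize}
\item The head $t$ is the highest one occurring with $J$. There is at most one such pair for each interval with $|J|\ge2$, so there are fewer than $M$.
\item $|L(t)|<|J|$. By Lemma~\ref{lem:heads}(b), applied to the leaf $\max L_J$, there are at most $\sum_p p\,M2^{-p}\le2M$ such pairs.
\item $2\le|J|\le|L(t)|$ and $a(t)\in L_J$. Each $t$ lies in at most $\lfloor\lg|L(t)|\rfloor$ such pairs, so there are at most $2n$ by Lemma~\ref{lem:heads}(c).
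\end{itemize}
Altogether there are at most $3M+2n\le14n$ pairs $(J,t)$.
\end{enumerate}
Hence $X\le9n+14n(3\lg\lambda+1)$, and the theorem follows because $\lg\lambda\ge1$.
\end{proof}

\section{Sparsification of Covariance Matrices of Arbitrary Trees}

We first describe which entries survive an arbitrary change of basis. By (\ref{eq:C}), the entry of $\Phi'C\Phi$ indexed by the basis vectors $\phi$ and $\psi$ is
\begin{equation}\label{eq:entry}
\phi'C\psi=\sum_{v\in V^*}\ell(v)\,\langle\phi,\delta_v\rangle\,\langle\psi,\delta_v\rangle.
\end{equation}

\begin{definition}[Sparsity guaranteed by a basis]
For a basis $\Phi$ and $v\in V^*$, let $S_v:=\{\phi\in\Phi:\langle\phi,\delta_v\rangle\ne0\}$. Define
\[
N(T,\Phi):=\Big|\bigcup_{v\in V^*}S_v\times S_v\Big|,\qquad N^*(T):=\min_\Phi N(T,\Phi).
\]
\end{definition}

The right side of (\ref{eq:entry}) is a linear form in $\ell$. It is not identically zero exactly when $\phi$ and $\psi$ lie in a common $S_v$. So $\Phi'C\Phi$ has at most $N(T,\Phi)$ nonzero entries for all $\ell$, and exactly that many for all $\ell$ outside a finite union of hyperplanes. This is what we mean by \textit{generic} lengths. It includes, with probability one, lengths drawn from any joint density once $\Phi$ is fixed. In particular, $N^*(T)$ is the quantity described in the Introduction.

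\begin{theorem}\label{thm:upper}
The rebalanced Haar-like basis satisfies
\[
N(T,\Psi)\le2\,\LPL(T)+520\,n\lg\lambda.
\]
\end{theorem}

\begin{proof}
Let $\tilde S_v$ consist of the scaling functions $\phi_B$ with $L_B\cap L(v)\ne\emptyset$ and the wavelets $\psi_J$ such that $v$ cuts $J$. By (\ref{eq:cut}), $S_v\subseteq\tilde S_v$. Call an ordered pair of basis vectors a \textit{candidate} if both are scaling functions or both lie in a common $\tilde S_v$. It suffices to count the candidates.

The interval $\{0,\ldots,M-1\}$ is not short, because it has $d=1$ and $\sqrt n+\lambda<2n\le M$. So each block $B$ is a half of an interval $\hat B$ that is not short. The blocks are disjoint, so
\begin{equation}\label{eq:blocks}
\sum_B\big(\sqrt n+\lambda\,d(\hat B)\big)<\sum_B|\hat B|\le2M<8n.
\end{equation}
There are three kinds of candidates.
\begin{enumerate}
\item[(a)] \textit{Two scaling functions.} By (\ref{eq:blocks}) there are fewer than $8\sqrt n$ blocks, and hence at most $64n$ such pairs.

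\item[(b)] \textit{A scaling function and a wavelet.} Suppose that $\phi_B,\psi_J\in\tilde S_v$.

If $L_{\hat B}\subseteq L(v)$, then $v$ is one of $d(\hat B)$ nodes. By (\ref{eq:2h}) and (\ref{eq:blocks}), the number of pairs $(B,J)$ arising in this way is at most $2h\sum_Bd(\hat B)\le16nh/\lambda\le24n$.

Otherwise $v$ cuts $\hat B$. Since $J$ is short and $\hat B$ is not, either $J\subset\hat B$ or the two are disjoint. An interval $\hat B$ contains fewer than $|\hat B|$ intervals of size at least two, so the first alternative gives at most $8n$ pairs. In the second, $J$ and $\hat B$ form a crossing pair in some order. Only one member of this pair fails to be short, and at most two blocks are halves of it. So this alternative gives at most $2X$ pairs.

Counting both orders, there are at most $64n+4X$ candidates of this kind.

\item[(c)] \textit{Two wavelets $\psi_J,\psi_K$.} At most $2X$ of these candidates have $J\cap K=\emptyset$. To count the nested ones, assign to $\psi_J$ the last leaf $i$ in the left half of $J$. The assignment is injective, since $J$ is the smallest interval containing $x_i$ and $x_{i+1}$. A short interval $K\supseteq J$ contains $x_i$ and satisfies
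\[
2\le|K|\le\sqrt n+\lambda\,\depth(i)\le\lambda D(i).
\]
There are at most $\lg(\lambda D(i))$ such intervals. Counting both orders, there are at most $2\,\LPL(T)+2n\lg\lambda$ nested pairs.
\end{enumerate}
The total is at most $2\,\LPL(T)+2n\lg\lambda+128n+6X$. Now apply Theorem~\ref{thm:cross} and $\lg\lambda\ge1$.
\end{proof}

The constant $520$ is not optimized, and Theorem~\ref{thm:upper} is meant as an asymptotic statement. For trees of practical size, a simpler basis in the spirit of~\cite{ShaKriSin13} has a better explicit guarantee.

\begin{proposition}\label{prop:explicit}
Every tree satisfies $N^*(T)\le2.18\,n\lg n$.
\end{proposition}

\begin{proof}
Refining $T$ to a binary tree only adds sets $S_v$, so assume that $T$ is binary. We split $L$ recursively. Given $A\subseteq L$ with $|A|\ge2$, start at $\rho$. While the current node has more than $2|A|/3$ leaves in $A$, move to a child with the most leaves in $A$. The walk stops at a node $u$ with $|A|/3<|A\cap L(u)|\le2|A|/3$. Put $A_0:=A\cap L(u)$ and $A_1:=A\setminus L(u)$. Let $\Phi$ consist of the normalized constant vector and the wavelets of these splits.

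Each $L(v)$ is contained in $L(u)$, contains it, or is disjoint from it. So no node cuts both a subset of $A_0$ and a subset of $A_1$. By (\ref{eq:cut}), wavelets with disjoint supports never share an $S_v$. Each split set $A$ contains the supports of $|A|-1$ wavelets, and $2n-1$ ordered pairs involve the constant vector. Summing over the $n-1$ split sets,
\[
N(T,\Phi)\le2\sum_A(|A|-1)-(n-1)+(2n-1)\le2\sum_A|A|.
\]
If $H$ is the binary entropy function, then
\[
|A|\lg|A|-|A_0|\lg|A_0|-|A_1|\lg|A_1|=|A|\,H\big(|A_0|/|A|\big)\ge|A|\,H(1/3).
\]
The left sides telescope to $n\lg n$, and $2/H(1/3)<2.18$.
\end{proof}

\subsection{Interlude on Sparse Orthogonal Matrices}

We now fix an arbitrary basis $\Phi$ and write $N:=N(T,\Phi)$. For a leaf $i$, the set $S_i$ is the support of row $i$ of $\Phi$. The sets $S_v\times S_v$ may overlap heavily. Linear independence nevertheless lets us bound $N$ below by the sizes of the sets $S_v$.

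\begin{lemma}\label{lem:match}
There is a bijection $\pi:L\to\Phi$ with $\pi(i)\in S_i$ for all $i$. Moreover,
\[
n\le\sum_{i\in L}|S_i|\le N,\qquad\sum_{v\in V^*}|S_v|\le2N,\qquad|S_\rho|\le\sqrt N.
\]
\end{lemma}

\begin{proof}
Suppose that the vectors $\delta_v$, for $v$ in some set $U\subseteq V^*$, are linearly independent. Then the matrix with columns $\Phi'\delta_v$, $v\in U$, has a nonzero minor of order $|U|$. A nonzero term in the expansion of this minor gives an injection $\pi:U\to\Phi$ with $\pi(v)\in S_v$. The sets $\{\pi(v)\}\times S_v\subseteq S_v\times S_v$ are pairwise disjoint, so $\sum_{v\in U}|S_v|\le N$.

Taking $U=L$ gives the bijection and the first pair of inequalities. Next, the heads have distinct values of $b$, so their vectors $\delta_v$ are independent. The other nodes of $V^*$ are last children, and hence are not first children. They therefore have distinct values of $a$, and their vectors are independent too. Adding the bounds for these two sets gives $\sum_v|S_v|\le2N$. Finally, $|S_\rho|^2\le N$ by the definition of $N$.
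\end{proof}

The second ingredient is a Kraft-type inequality. Its proof adapts the random sign argument for Hansel's lemma on covering a complete graph by bipartite graphs~\cite{Han64,KatSze67}. We count only columns with large support, because this is what will produce the factor $2$ in (\ref{eq:main}).

Fix a real number $\tau\ge1$. Call a column of $\Phi$ \textit{wide} if it has more than $\tau$ nonzero entries, and \textit{narrow} otherwise. Let $w(i)$ be the number of wide columns in $S_i$, and let $L_\tau:=\{i\in L:|S_i|\le\tau\}$.

\begin{lemma}\label{lem:kraft}
For every $v\in V^*$,
\[
\sum_{i\in L_\tau\cap L(v)}2^{-w(i)}\le\tau^2\,|S_v|.
\]
\end{lemma}

\begin{proof}
The vector $\delta_v$ is a linear combination of the columns in $S_v$, so their supports cover $L(v)$. It therefore suffices to show, for each column $\phi$, that
\begin{equation}\label{eq:kraft}
\sum_{i\in L_\tau:\,\phi(i)\ne0}2^{-w(i)}\le\tau^2.
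\end{equation}
Give each wide column $\psi$ an independent uniform sign $\epsilon_\psi\in\{-1,1\}$. Let $R$ be the set of $i\in L_\tau$ such that $\phi(i)\ne0$ and $\epsilon_\psi\psi(i)\ge0$ for every wide $\psi$. The left side of (\ref{eq:kraft}) is $\EE|R|$.

Let $i$ and $j$ be distinct elements of $R$. Rows $i$ and $j$ of $\Phi$ are orthogonal, and $\phi(i)\phi(j)\ne0$. So some column $\psi$ has $\psi(i)\psi(j)<0$. By the definition of $R$, this column is narrow. Hence, for a fixed $i\in R$, every other element of $R$ lies in the support of a narrow column in $S_i$. There are at most $\tau$ such columns, and each is supported on at most $\tau-1$ leaves besides $i$. Thus $|R|\le1+\tau(\tau-1)\le\tau^2$ for every choice of signs, which proves (\ref{eq:kraft}).
\end{proof}

\subsection{Optimality of the Rebalanced Basis}

\begin{theorem}\label{thm:lower}
Every real orthonormal basis $\Phi$ of $\RR^L$ satisfies
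\[
N(T,\Phi)\ge2\,\LPL(T)-24\,n\lg\lambda.
\]
\end{theorem}

\begin{proof}
Since $\LPL(T)\le n\lambda$, we may assume that $N\le2n\lambda$. Take $\tau:=2\lambda^2$.

Sum the inequality of Lemma~\ref{lem:kraft} over all $v\in V^*$. This counts each leaf $i\in L_\tau$ exactly $\depth(i)$ times. Add $\sqrt n$ times the inequality for $v=\rho$. By Lemma~\ref{lem:match}, we obtain
\begin{equation}\label{eq:weighted}
\sum_{i\in L_\tau}D(i)\,2^{-w(i)}\le\tau^2\big(2N+\sqrt{nN}\big)\le3\tau^2N\le24\,n\lambda^5.
\end{equation}

Let $G$ be the set of $i\in L_\tau$ for which $\pi(i)$ is narrow. The matrix $\Phi$ has $\sum_i|S_i|\le N$ nonzero entries. So at most $N/\tau\le n/\lambda$ of its columns are wide, and at most $n/\lambda$ leaves lie outside $L_\tau$. It follows that $|L\setminus G|\le2n/\lambda$, and hence
\begin{equation}\label{eq:discard}
\sum_{i\in G}\lg D(i)\ge\LPL(T)-2n.
\end{equation}

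Now consider the pairs $(\pi(i),\psi)\in S_i\times S_i$ with $i\in G$ and $\psi$ wide. They are distinct, because $\pi$ is injective. Each has a narrow first entry and a wide second entry, so none is the reverse of another. Counting these pairs and their reverses gives
\begin{equation}\label{eq:two}
N\ge2\sum_{i\in G}w(i).
\end{equation}

Finally, put $y_i:=D(i)2^{-w(i)}$ for $i\in G$ and $y_i:=1$ for the other leaves. By (\ref{eq:weighted}), $\sum_iy_i\le25\,n\lambda^5$. Concavity of the logarithm then gives
\[
\sum_{i\in G}\big(\lg D(i)-w(i)\big)=\sum_{i\in L}\lg y_i\le n\lg(25\lambda^5).
\]
Combining this with (\ref{eq:discard}) and (\ref{eq:two}),
\[
N\ge2\,\LPL(T)-(4+2\lg25)\,n-10\,n\lg\lambda.
\]
The theorem follows because $4+2\lg25<14$ and $\lg\lambda\ge1$.
\end{proof}

\begin{corollary}\label{cor:main}
Uniformly over all trees, both $N^*(T)$ and $N(T,\Psi)$ equal $2\,\LPL(T)+O(n\lg\lambda)$. Moreover,
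\begin{equation}\label{eq:jensen}
n\lg n\le2\,\LPL(T)\le n\lg n+2n\lg\left(1+\frac{\EPL(T)}{n^{3/2}}\right)\le2n\lg n+2n.
\end{equation}
In particular, $N(T,\Psi)/N^*(T)\to1$ uniformly as $n\to\infty$.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. The three inequalities follow, in order, from $D(i)\ge\sqrt n$, from concavity of the logarithm, and from $\EPL(T)\le n^2$.
\end{proof}

By contrast, the cost of the basis used in~\cite{GorLla23,SviLla24} grows linearly with the depths of the leaves. For a $k$-regular tree, denote that basis by $\Phi_T$. We only need that it contains a constant vector and, for each $v\in I\setminus\{\circ\}$, a further vector with support exactly $L(v)$. The latter is the wavelet $\phi_{v,k-1}$ of~\cite[Definition 2.1]{SviLla24}.

\begin{proposition}\label{prop:old}
If $T$ is $k$-regular, then $N(T,\Phi_T)\ge\EPL(T)$.
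\end{proposition}

\begin{proof}
The set $S_i$ contains the constant vector and one vector for each of the $\depth(i)-1$ proper ancestors of $i$ in $V^*$. Now apply Lemma~\ref{lem:match}.
\end{proof}

\begin{example}[Perfect Trees and Stars]
In a perfect $k$-regular tree or a star, every leaf has depth at most $\lambda=O(\sqrt n)$. Hence $N^*(T)=n\lg n+O(n\lg\lambda)$. Even the shallowest trees require order $n\log n$ entries.
\end{example}

\begin{example}[$k$-Regular Caterpillar Trees]
Fix $k$. At most $k$ leaves share a depth, so the $j$-th shallowest leaf has depth at least $j/k$. Thus $\EPL(T)\ge n^2/(2k)$, and for generic lengths $\Phi_T$ leaves a positive fraction of the entries nonzero. On the other hand, $\LPL(T)\ge\lg(n!)-n\lg k$. Corollary~\ref{cor:main} then gives
\[
N^*(T)=2n\lg n+O(n\lg\lambda).
\]
Caterpillars are therefore asymptotically the worst trees, yet they cost only about twice as much as the best.
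\end{example}

\begin{example}[Brooms]
Fix $1/2\le\alpha<1$. Take a binary caterpillar with $\lfloor n^\alpha\rfloor$ leaves, and replace a deepest leaf by a star so that there are $n$ leaves in all. Then $N^*(T)=2\alpha\,n\lg n+O(n\lg\lambda)$. So every leading constant between $1$ and $2$ occurs.
\end{example}

\subsection{Sparsification of Large, Random, $k$-Regular Covariance Matrices}

We return to the model of~\cite{SviLla24}, in which $k\ge2$ is fixed and $T$ is uniform among the ordered $k$-regular trees with $|I|$ interior nodes. Then $n=1+(k-1)(|I|-1)$. We use the estimate
\begin{equation}\label{eq:IPL}
\EE[\IPL(T)]\sim\sqrt{\frac{\pi k|I|^3}{2(k-1)}}\qquad(|I|\to\infty)
\end{equation}
from~\cite[Theorem 3.2]{SviLla24}; see also~\cite{MeiMoo78}. Implied constants in this subsection may depend on $k$.

\begin{corollary}\label{cor:random}
For a uniformly random $k$-regular tree, both $N(T,\Psi)$ and $N^*(T)$ equal
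\[
n\lg n+O(n\log\log n),
\]
in expectation and also with probability $1-O(1/\log n)$. In contrast, $\EE[N(T,\Phi_T)]=\Theta(n^{3/2})$.
\end{corollary}

\begin{proof}
Summing the depths of the children of all interior nodes gives
\[
\EPL(T)=(k-1)\,\IPL(T)+k(|I|-1)+1.
\]
So $\EE[\EPL(T)]=\Theta(n^{3/2})$ by (\ref{eq:IPL}). The lower bound $n\lg n-O(n\lg\lambda)$ holds for every tree, by Corollary~\ref{cor:main}. The upper bound in expectation follows from the same corollary and Jensen's inequality applied to (\ref{eq:jensen}). By Markov's inequality, $\EPL(T)\le\lambda n^{3/2}$ with probability $1-O(1/\lambda)$. On this event, (\ref{eq:jensen}) gives $2\,\LPL(T)\le n\lg n+2n\lg(1+\lambda)$.

For $\Phi_T$, the lower bound is Proposition~\ref{prop:old}. The upper bound follows from (\ref{eq:SL}) and (\ref{eq:IPL}).
\end{proof}

\section{Discussion}

A useful feature of the method of~\cite{GorLla23} is that $C$ never has to be stored. The rebalanced basis retains this feature. We count operations on a unit-cost random access machine with exact real arithmetic.

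\begin{proposition}\label{prop:alg}
After $O(n\log^2n)$ operations that depend only on the topology of $T$, a vector can be multiplied by $\Psi$ or $\Psi'$ in $O(n)$ operations. For any edge lengths, $\Psi'C\Psi$ can then be computed in sparse form in $O(n\log n)$ operations.
\end{proposition}

\begin{proof}
Least common ancestors can be found in constant time after linear preprocessing~\cite{HarTar84}. The number $d(J)$ is the depth of the least common ancestor of the first and last leaves of $L_J$. So the blocks and wavelets are found in $O(n)$ operations. Each basis vector is a combination of at most two indicators of ranges of leaves. Prefix sums therefore give products with $\Psi'$ in $O(n)$ operations, and the transposed procedure gives products with $\Psi$.

Next we list the $O(n\log n)$ candidates from the proof of Theorem~\ref{thm:upper}. There are $O(n)$ pairs of scaling functions. Each $\tilde S_v$ contains at most $2h$ wavelets, and its scaling functions belong to $S_v$. So at most $4h(|S_v|+2h)$ ordered pairs in $\tilde S_v$ involve a wavelet. By Lemma~\ref{lem:match} and Theorem~\ref{thm:upper}, these numbers sum to $O(n\log^2n)$. A radix sort removes the duplicates.

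Each entry of $\Psi'C\Psi$ is a linear combination of a bounded number of values of the symmetric function $F(i,j):=\sum_{r\le i}\sum_{s\le j}C(r,s)$. For $1\le i\le j\le n$, (\ref{eq:C}) gives
\begin{align*}
F(i,j)=\sum_{v:\,b(v)<i}\ell(v)|L(v)|^2&+\sum_{v:\,i\in L(v),\ j\notin L(v)}\ell(v)\,|L(v)|\,\big(i+1-a(v)\big)\\
&+\sum_{v:\,i,j\in L(v)}\ell(v)\big(i+1-a(v)\big)\big(j+1-a(v)\big).
\end{align*}
The first sum can be tabulated for all $i$ in $O(n)$ operations. The other two run along the path from $i$ to the root, below and from the least common ancestor of $i$ and $j$, respectively. They can be read off from the sums of $\ell|L|$, $\ell|L|a$, $\ell$, $\ell a$ and $\ell a^2$ along root paths, which take one traversal to tabulate. Each candidate entry then costs $O(1)$ operations.
\end{proof}

For a sense of scale, the experiment in~\cite{SviLla24} reports $11.3$ million nonzero entries for one tree with $200{,}001$ leaves. Proposition~\ref{prop:explicit} guarantees fewer than $7.7$ million for every tree of that size and all edge lengths.

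Both restrictions in the lower bound are needed. If the basis may depend on the lengths, an eigenbasis leaves at most $n$ nonzero entries. If orthogonality is dropped, take the matrix $\Delta$ with columns $\delta_i-\delta_{i+1}$ for $i<n$, followed by $\delta_n$. Each vector $\Delta'\delta_v$ has at most two nonzero entries, so $\Delta'C\Delta$ has fewer than $5n$. This congruence, however, does not preserve the spectrum.

Two questions remain open. First, we do not know whether the error term $O(n\log\log n)$ in (\ref{eq:main}) can be reduced to $O(n)$. Second, Theorem~\ref{thm:lower} concerns generic lengths, and special lengths can do better: the Haar-like basis diagonalizes trace-balanced binary trees~\cite{GorLla23}. Our upper bounds apply to time-calibrated phylogenies, whose leaves are equidistant from the root, but the optimum within that family may be smaller.

\end{document}
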